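# Approximation Schemes for Facility Location with Gravity-Type Network Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a shared-vehicle system, the value of a station depends on which other stations are open. Kung and Liao (2018) model this by maximizing a concave function of stand-alone and pairwise network benefits, minus construction costs. Their guarantees require equal network benefits and a kink demand function. We treat every nondecreasing concave demand function, with network benefits that follow a gravity law: two location masses multiplied by a decay function of distance.

For any fixed $\varepsilon>0$, our deterministic algorithm finds a plan whose profit falls short of the optimum by at most $\varepsilon$ times the revenue of an optimal plan. It runs in polynomial time for doubling decay functions, such as power laws, on planar and minor-free road networks. It also runs in polynomial time for every nonincreasing decay function in Euclidean space of fixed dimension, if each location has a single mass. For doubling decay on an arbitrary metric it runs in quasi-polynomial time, and a polynomial-time variant retains a constant fraction of the revenue. Under the Almost-Exponential Time Hypothesis, arbitrary metrics require quasi-polynomial time, and the doubling functions are exactly those that allow the constant-factor guarantee. The error cannot be measured relative to profit unless P = NP.

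Keywords: location, network effect, gravity model, quadratic knapsack problem, approximation scheme.

## 1 Introduction

A public bicycle is useful only if there is a station at each end of the trip. An operator therefore earns from pairs of stations, and some pairs are worth far more than others. A housing estate and a nearby rail terminal generate many rides, while two quiet streets on opposite sides of a city generate almost none. Transportation planners usually describe these differences by a *gravity law*. The flow between two places is proportional to their masses, such as residents and jobs, and decays with the distance between them.

Kung and Liao (2018) introduce a location model for such systems. Each open facility gives a stand-alone benefit and each open pair gives a network benefit. A concave demand function converts the total benefit into revenue. They prove worst-case guarantees when all network benefits are equal and the demand function is linear up to a cap, and they ask whether any guarantee survives without these restrictions. The case of unequal network benefits, which they single out, is the essential one. If all pairs are equal, the network effect depends only on how many facilities are built, and not on where they are.

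With unrestricted network benefits, the problem is hard to approximate because it encodes the densest $k$-subgraph problem. We show that the gravity law changes this. Our algorithm computes a short menu of plans. For every possible plan, the menu contains one that costs no more and collects at least a fraction $\alpha$ of its benefit, and hence of its revenue. One menu serves all demand functions. Table 1 summarizes the results. A decay function is *doubling* if doubling the distance reduces it by at most a constant factor.

| Distances | Decay | Masses | $\alpha$ | Time |
|---|---|---|---|---|
| Planar or minor-free network, or Euclidean of fixed dimension | doubling | origin and destination | $1-\varepsilon$ | polynomial |
| Euclidean of fixed dimension | any nonincreasing | one per location | $1-\varepsilon$ | polynomial |
| Any metric | doubling | origin and destination | $1-\varepsilon$ | quasi-polynomial |
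| Any metric | doubling | origin and destination | a constant | polynomial |

*Table 1: Guarantees for fixed $\varepsilon$ and fixed model constants*

In every row the masses, construction costs, and stand-alone benefits may vary without bound. The last two rows also allow each network benefit to deviate from the gravity law by a bounded factor. Under a hypothesis on the complexity of 3SAT, the third row cannot be made polynomial, and the fourth fails for every nonzero decay function that is not doubling.

The main difficulty is that benefits can accumulate over many distance scales, and a general metric has no grid or small separators along which to divide the problem. Our central lemma shows that the gravity law itself supplies a decomposition. After a bounded part of each network benefit is set aside, the rest is nearly confined to inexpensive districts that barely overlap.

Section 2 reviews earlier work. Section 3 states the model and proves the lower bounds. Section 4 presents and analyzes the algorithm, and Section 5 discusses limitations.

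## 2 Literature review

Gravity laws are long established in trip distribution and retail location (Huff, 1964; Wilson, 1967). In competitive location models such as that of Aboolian et al. (2007), distance decay acts between a facility and a customer. Facilities are then substitutes, and methods for submodular maximization apply. Ahmed and Atamtürk (2011) study the related problem of maximizing a concave function of a linear benefit plus a linear term. Network benefits make facilities complements, so our objective is in general not submodular.

The closest work is Kung and Liao (2018). They solve the case of linear demand by a minimum cut and prove NP-hardness for a broad class of nonlinear demand functions. For kink demand and equal network benefits, with some facility profitable on its own, they obtain a profit ratio that depends on the spread of the net stand-alone benefits. Our guarantee has a different form, since it discounts revenue and leaves cost unchanged. This form is familiar from regularized submodular maximization (Harshaw et al., 2019). Proposition 1 shows that a pure profit ratio is impossible in our setting.

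Maximizing total benefit under a budget is the quadratic knapsack problem. Taylor (2016) gives an $O(n^{2/5+\varepsilon})$-approximation for it. Pferschy and Schauer (2016) give approximation schemes when the graph of pairs with nonzero benefit excludes a fixed minor, and Elbassioni and Nguyen (2014) treat quadratic programs of low completely positive rank. These schemes do not cover gravity benefits. Even on a planar road network, all pairs may interact and the rank is unbounded. Approximation schemes are also known for dispersion problems, in which a pair's value grows with distance (Fekete and Meijer, 2004). Emmerich and Atta (2026) study the minimization of inverse-power interactions. We know of no earlier scheme for maximizing gravity benefits under a budget.

Several of our ingredients are borrowed. These are partial enumeration (Sahni, 1975), approximate Pareto sets (Papadimitriou and Yannakakis, 2000), and the linearization of dense quadratic terms by enumerating samples (Arora et al., 1999; Barman, 2015). We also use region growing (Awerbuch, 1985) and partitions into cones (Yao, 1982). Our districts resemble the overlapping regions of Frederickson (1987). The new steps are the construction of districts from the gravity law and their combination with sampling in a single rounding procedure.

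## 3 Model and solvability

### 3.1 The service provider's problem

Let $I$ be a set of $n$ candidate locations. Location $i$ has a stand-alone benefit $s_i\ge0$ and a cost $h_i>0$. Distinct locations $i,j$ have a network benefit $t_{ij}=t_{ji}\ge0$. All these numbers are rational.

For a vector such as $h$, write $h(S)=\sum_{i\in S}h_i$. Let $t(S)$ be the sum of $t_{ij}$ over unordered pairs in $S$, and let $t(S,S')$ be the sum over pairs between disjoint sets $S$ and $S'$. The total benefit of $S$ is $f(S)=s(S)+t(S)$. The provider solves

$$\max_{S\subseteq I}\ z(S)=g(f(S))-h(S), \tag{1}$$

where $g$ is nondecreasing and concave, $g(0)=0$, and $g$ is accessed by evaluation.

**Definition 1.** *A family of subsets of $I$ is an $\alpha$-menu if, for every $O\subseteq I$, it contains a set $S$ with $h(S)\le h(O)$ and $f(S)\ge\alpha f(O)$. A set $S$ is an $\alpha$-solution of (1) if*

$$z(S)\ge\alpha\, g(f(O))-h(O)\quad\text{for every }O\subseteq I.$$

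Concavity gives $g(\alpha y)\ge\alpha g(y)$ for $0\le\alpha\le1$. Thus the most profitable member of an $\alpha$-menu is an $\alpha$-solution. Its best affordable member is also an $\alpha$-approximation for the quadratic knapsack problem, whatever the budget.

A *decay function* is a nonincreasing function $\phi:(0,\infty)\to[0,\infty)$. It is *doubling with exponent $\beta$* if it is positive and $\phi(2r)\ge2^{-\beta}\phi(r)$ for all $r$. Examples are $r^{-\beta}$ and $1/(1+r^\beta)$. Exponential decay is not doubling. We consider three settings.

**Assumption 1.** *The positive integers $M,\beta,\kappa$ are fixed, and $d$ is a metric on $I$. For $m=1,\dots,M$ there are masses $p_i^m,q_i^m\ge0$ and a doubling function $\phi_m$ with exponent $\beta$. With $t_{ij}^m=p_i^mq_j^m\phi_m(d_{ij})$, every ordered pair $i\ne j$ satisfies*

$$\sum_m t_{ij}^m\ \le\ t_{ij}\ \le\ \kappa\sum_m t_{ij}^m .$$

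The usual origin-destination law $t_{ij}=(p_iq_j+q_ip_j)\phi(d_{ij})$ has $M=2$ and $\kappa=1$. Larger $M$ allows several trip purposes, and $\kappa>1$ allows deviations from the law.

A family of sets *shatters* a set $J$ if its intersections with $J$ include every subset of $J$. Its *VC-dimension* is the largest size of a shattered set.

**Assumption 2.** *Assumption 1 holds with $\kappa=1$, and the VC-dimension of the balls of $(I,d)$ is at most a fixed constant.*

This covers road networks. The balls of a graph with no $K_a$ minor have VC-dimension at most $a-1$ (Chepoi et al., 2007; Bousquet and Thomassé, 2015, Theorem 4). For $a\ge4$, subdividing edges extends the bound to rational edge lengths. Planar graphs have $a=5$. Euclidean balls in $\mathbb R^\nu$ have VC-dimension $\nu+1$. Passing to a subset of the points preserves these bounds.

**Assumption 3.** *The locations are distinct rational points of $\mathbb R^\nu$ for a fixed $\nu$, and $d$ is Euclidean distance. There are masses $p_i\ge0$ and an arbitrary decay function $\phi$ such that $t_{ij}=p_ip_j\phi(d_{ij})$.*

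In each setting the input includes the distances, the masses, and the values of the decay functions at those distances. Masses and decay values are rational. Constants hidden by $O(\cdot)$ may depend on $\varepsilon$ and on the fixed parameters of the assumptions.

### 3.2 Decay function and solvability

We first explain why Definition 1 discounts revenue. The instances in the next proposition satisfy all three assumptions, with a constant decay function.

**Proposition 1.** *It is NP-hard to decide whether the optimal profit in (1) is positive, even if all network benefits are equal and $g(y)=\min\{y,U\}$. Hence no polynomial-time algorithm guarantees a positive fraction of the optimal profit unless P = NP.*

*Proof.* Given positive integers $a_1,\dots,a_n,T,k$, it is NP-hard to decide whether some $k$ of the $a_i$ sum to $T$. Let every network benefit equal $t_0=2\sum_i a_i$. Put $c=t_0(k-1)/2+(T-1)/k$ and $A=c+T+1$, and set

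$$h_i=A+a_i,\qquad s_i=h_i+a_i-c,\qquad U=kA+T+1.$$

A set $S$ of size $l$ has positive profit exactly when $h(S)<U$ and $f(S)>h(S)$. The first condition forces $l\le k$, and for $l=k$ it says $a(S)\le T$. Moreover,

$$f(S)-h(S)=a(S)-l\left(\frac{t_0(k-l)}2+\frac{T-1}k\right).$$

This is nonpositive for $l<k$. For $l=k$ it is positive exactly when $a(S)\ge T$. □

The other lower bounds assume the *Almost-Exponential Time Hypothesis* (Almost-ETH): for no $\gamma>0$ can 3SAT on $N$ variables be solved in time $O(2^{N^{1-\gamma}})$.

Let $\mathrm{Gap}(\xi)$ be the problem of distinguishing $n$-vertex graphs with a $k$-clique from those in which every $k$ vertices span at most $\xi\binom k2$ edges. Two facts are known under Almost-ETH.

- For some $\xi<1$, $\mathrm{Gap}(\xi)$ has no algorithm with running time $n^{O((\log n)^{c})}$ for any $c<1$. This follows from the reduction of Braverman et al. (2017); see Manurangsi (2026, Section 1).
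- For every $\xi\in(0,1)$, $\mathrm{Gap}(\xi)$ has no polynomial-time algorithm (Manurangsi, 2026, Theorem 1).

**Proposition 2.** *Assume Almost-ETH. Fix a nonzero decay function $\phi$ that is rational at rational arguments. Consider instances with $t_{ij}=\phi(d_{ij})$ on arbitrary metrics.*

*(a) If $\phi$ is not constant, there is $\alpha<1$ such that an $\alpha$-solution cannot be found in time $n^{O((\log n)^c)}$ for any $c<1$, even on inputs of length polynomial in $n$.*

*(b) If $\phi$ is not doubling, an $\alpha$-solution cannot be found in polynomial time for any constant $\alpha>0$.*

*Proof.* Fix a rational $r$ with $\phi(r)>0$. Scale so that $\phi(r)=1$, and put $\gamma=\phi(2r)$. Suppose that $\gamma+(1-\gamma)\xi<\theta^3$ for a rational $\theta<1$.

Given an instance of $\mathrm{Gap}(\xi)$, place adjacent vertices at distance $r$ and other pairs at distance $2r$. This is a metric. Put

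$$U=\tbinom k2,\qquad g(y)=\min\{y,U\},\qquad s_i=0,\qquad h_i=\theta(1-\theta)U/k.$$

We may assume that $k$ exceeds any given constant. If there is a $k$-clique, an $\alpha$-solution has profit at least $(\alpha-\theta(1-\theta))U$.

In the other case, averaging shows that every set of at least $k$ vertices has edge density at most $\xi$. A set of at most $k/\theta$ vertices therefore has benefit at most

$$\bigl(\gamma+(1-\gamma)\xi\bigr)\frac{k^2}{2\theta^2}\le\theta U.$$

A larger set costs more than $(1-\theta)U$. So every profit is at most $\theta U$, and an $\alpha$-solution distinguishes the two cases whenever $\alpha>2\theta-\theta^2$.

For (a), choose $r$ with $\gamma<1$, and take $\xi$ from the first fact. A suitable $\theta<1$ exists, and $2\theta-\theta^2<1$.

For (b), note that if $\phi(2r)\ge c\,\phi(r)$ for all rational $r$, then monotonicity gives $\phi(2r)\ge c^2\phi(r)$ for all real $r$. Thus $\gamma$ can be made arbitrarily small. By the second fact so can $\xi$, and hence $\theta$. □

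## 4 Algorithm and worst-case performance analysis

### 4.1 Enumeration-sampling-relaxation-districting algorithm (ESRDA)

Fix a rational $\varepsilon\le1/200$ and put $\delta=\varepsilon^4$. The algorithm uses a large constant $L$ and a small constant $\eta\le1/4$, chosen in this order in Section 4.3. It has four steps.

**Enumeration.** We fix a budget, enumerate the most expensive facilities of a best plan, and rescale. This leaves the problem of maximizing $f(X)$ subject to $h(X)\le1$ on an instance that is *$\eta$-normalized*:

$$h_i\le\eta\ \text{ for all } i,\qquad \tfrac12\le\max\{f(X):h(X)\le1\}\le1. \tag{2}$$

In a normalized instance, $O$ denotes a maximizer in (2).

**Sampling.** Split each network benefit as

$$t_{ij}=w_{ij}h_ih_j+b_{ij},\qquad w_{ij}=\min\left\{L,\frac{t_{ij}}{h_ih_j}\right\},$$

and put $w_{ii}=0$. A pair is *strong* if $b_{ij}>0$. We use $b(\cdot)$ and $b(\cdot,\cdot)$ in the same way as for $t$.

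Let $F_i=\sum_{j\in O}w_{ij}h_j$. A vector $u$ is *accurate* if

$$u_i\le F_i\ \text{ for all } i\in I,\qquad \sum_{i\in O}h_i(F_i-u_i)\le2\varepsilon.$$

By enumerating short samples of locations, we build a list of vectors that contains an accurate one.

**Relaxation.** For each listed $u$ we solve

$$\begin{aligned}(P_u)\qquad\max\quad&\sum_i\left(s_i+\tfrac12h_iu_i\right)x_i+\sum_{i<j}b_{ij}\min\{x_i,x_j\}\\ \text{s.t.}\quad&\sum_i h_ix_i\le1,\\&\sum_j w_{ij}h_jx_j\ge u_i,\quad 0\le x_i\le1\qquad\forall i\in I.\end{aligned}$$

This is a linear program once each minimum is replaced by a variable $y_{ij}\le x_i,x_j$.

**Districting.** We cover every level set of the fractional solution by districts, and then decide which districts to build.

**Definition 2.** *A $\delta$-district of $S\subseteq I$ is a pair $(C,D)$ with $\emptyset\ne C\subseteq D\subseteq S$ and*

$$h(D)\le\delta,\qquad h(D\setminus C)\le\delta h(C),\qquad b(C,S\setminus D)\le\delta h(C).$$

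*We call $C$ its core. Building the district means opening all of $D$.*

> **Algorithm 1: ESRDA for one budget**
>
> 1. Generate the reduced instances (Lemma 1).
> 2. For each instance, generate the list of vectors $u$ (Lemma 4).
> 3. Solve each $(P_u)$, skipping those that are infeasible.
> 4. Cover the level sets of each solution by districts (Lemma 2 or 3), and select the districts to build (Lemma 5).
> 5. Restore the enumerated facilities and report the best affordable plan.

A search over budgets, described in Lemma 1, then produces the menu.

### 4.2 Two illustrative examples

The first example shows why we split the network benefits. Take $n\ge k\ge2$ locations with $s_i=0$, $h_i=1/k$, and $t_{ij}=1/\binom k2$. The optimum under budget 1 is 1. If every product $x_ix_j$ is relaxed to $\min\{x_i,x_j\}$, the point $x_i=k/n$ has value $(n-1)/(k-1)$, which is unbounded. With $L\ge4$ no pair is strong, and every feasible $(P_u)$ has value at most $k/(k-1)$.

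The second example shows why districts may overlap. Take one rail terminal and many residential sites, all with cost $1/k$ and no stand-alone benefit. Each site has network benefit $1/(k-1)$ with the terminal and none with other sites. This is an origin-destination law with constant decay, and for large $k$ all terminal pairs are strong. Any partition into sets of cost at most $\delta$ separates the terminal from all but $\delta k$ sites. However, a core of $\delta k-1$ sites together with the terminal is a $\delta$-district whenever $\delta k$ is an integer and $k\ge2/\delta^2$. Each such core can afford to pay for the terminal again.

### 4.3 Worst-case performance analysis of ESRDA

We begin with the enumeration step.

**Lemma 1.** *Fix $\eta\le1/4$ and one of Assumptions 1–3. Suppose that on $\eta$-normalized instances an algorithm finds $X$ with $h(X)\le1$ and $f(X)\ge\alpha f(O)$. Then polynomially many calls to it yield an $\alpha(1-3\varepsilon)$-menu of polynomial size for any instance.*

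*Proof.* Fix a budget $H$ with best plan $O_H$. Put $k_1=\lceil1/\eta\rceil$ and $k_2=\lceil1/\varepsilon\rceil$. We try all plans with at most $k_1k_2$ facilities, so suppose $O_H$ is larger.

Divide the set $G$ of its $k_1k_2$ most expensive facilities into $k_2$ groups of size $k_1$. Each term of $f$ involves at most two groups. Hence some group $Z$ satisfies $f(O_H\setminus Z)\ge(1-2\varepsilon)f(O_H)$.

Enumerate $G$ and $Z$, and open $G\setminus Z$. Keep as candidates the locations outside $G$ that cost at most $\min_{i\in G}h_i$. Add their network benefits with $G\setminus Z$ to their stand-alone benefits. The set $O_H\setminus G$ is feasible in this reduced instance. The remaining budget is at least $h(Z)$, so after it is scaled to 1, every candidate costs at most $\eta$.

Let $a$ be the largest remaining benefit coefficient; the case $a=0$ is trivial. The reduced optimum lies in $[a,n^2a]$. Thus one of $O(\log n)$ scalings of the benefits gives (2). These operations preserve each assumption. We discard runs that exceed the budget or the time bound. The best remaining run has ratio at least $\alpha'=\alpha(1-2\varepsilon)$.

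To build the menu, scale the original costs and benefits to integers. For each target $T=(1+\varepsilon)^l\le f(I)$ with $l\ge0$, bisect on the budgets $0,\dots,h(I)$, using the plans $\emptyset$ and $I$ at the two ends. This finds $H$ such that the plan reported for $H$ has benefit at least $\alpha'T$ and the plan for $H-1$ does not. Every set with benefit at least $T$ then costs at least $H$. These plans, together with $\emptyset$, form a menu with factor $\alpha'/(1+\varepsilon)\ge\alpha(1-3\varepsilon)$. □

The next lemma is the central one. It places no restriction on the metric or on the total cost of $S$. Under Assumption 1, write $\sigma_i^m=p_i^m/h_i$ and $\tau_i^m=q_i^m/h_i$.

**Lemma 2.** *Suppose that Assumption 1 holds and $\delta\le1/4$. There are constants $L$ and $\eta$, depending only on $\delta,M,\beta,\kappa$, such that in an $\eta$-normalized instance a $\delta$-district of any nonempty set $S$ can be found in polynomial time.*

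*Proof.* Put $\eta=\gamma=\delta^2/(32M)$. Choose a power of two $K\ge4$ so large that

$$\frac{4\kappa M8^\beta}{K}\le\frac{\delta^2}{16},\qquad \sum_{l\ge0}\min\left\{\frac1K,\left(\frac{M+1}{(1+\gamma)^l}\right)^{1/(\beta+1)}\right\}\le\frac12. \tag{3}$$

This is possible because the sum tends to zero as $K\to\infty$, by dominated convergence. Put $L=2\kappa M(4K)^\beta/\gamma^2$.

If $h(S)\le\delta$, return $(S,S)$. Otherwise write $B(i,\rho)=\{j\in S:d_{ij}\le\rho\}$ for $i\in S$. Choose a ball $B(c,r)$ of smallest radius with cost at least $\delta/2$. Then $r>0$, and

$$\text{every ball of radius less than } r \text{ costs less than } \delta/2. \tag{4}$$

Call a pair *short* if $d_{ij}\le r/K$ and *long* otherwise.

*Step 1: Bounding the nearby masses.* For each $m$, let $v_m$ maximize $p^m$ over $B(c,2r)$. Put $V=\{v_1,\dots,v_M\}$ and $N=B(c,2r)\setminus V$.

Sort $N$ by decreasing $\tau^m$. Let $N_m$ be the shortest prefix of cost at least $\delta$, or all of $N$ if there is none. Put $Q_m=q^m(N_m)$. We claim that every $X\subseteq N$ with $h(X)\le\delta$ satisfies

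$$q^m(X)\le Q_m,\qquad p^m(X)\,Q_m\,\phi_m(4r)\le2. \tag{5}$$

The first inequality follows from the sorting. For the second, the choice of $v_m$ gives $p^m(X)\le p^m\bigl((X\cup\{v_m\})\setminus\{j\}\bigr)$ for every $j\in N_m$. Multiply by $q_j^m\phi_m(4r)$ and sum over $j\in N_m$. All distances involved are at most $4r$, so the sum is at most $2t(X\cup N_m\cup\{v_m\})$. This set costs at most $2\delta+2\eta\le1$, so (2) proves the claim.

For $X\subseteq N$ define

$$\mu(X)=\sum_{m:\,Q_m>0}\frac{q^m(X)}{Q_m},\qquad W(X)=\mu(X)+t(X).$$

If $Q_m=0$, then $q^m$ vanishes on $N$. Hence $q^m(X)\le Q_m\mu(X)$ for all $m$. By (2) and (5), $W(X)\le M+1$ whenever $h(X)\le\delta$.

*Step 2: Growing regions.* Start with $Y=\emptyset$. While $h(Y)<\delta/4$, put $T=N\setminus Y$ and add one region of $T$ to $Y$, as follows.

Call a short ordered pair $(i,j)$ in $T$ *heavy* if

$$\mu\bigl(B(i,d_{ij})\cap T\bigr)\ge(d_{ij}/r)^{\beta+1},$$

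and *light* otherwise. Pick $a\in T\cap B(c,r)$. Such a location exists because $h(B(c,r)\setminus V)\ge\delta/2-M\eta\ge\delta/4$. Put $R_0=\{a\}$.

Given $R_k$, consider the heavy pairs from $R_k$ to $T\setminus R_k$. If their total network benefit is at most $\gamma W(R_k)$, then $R_k$ is the region. Otherwise let $\rho_k$ be the greatest distance among these pairs. Let $R_{k+1}$ consist of all locations of $T$ within distance $\rho_k$ of $R_k$. It contains all these pairs and the balls in $T$ that make them heavy. Therefore

$$W(R_{k+1})>(1+\gamma)W(R_k),\qquad W(R_{k+1})\ge(\rho_k/r)^{\beta+1}. \tag{6}$$

The sets grow strictly, so the process stops within $n$ steps.

We show by induction that $\rho_0+\dots+\rho_k\le r/2$. If the sum up to $\rho_{k-1}$ obeys this bound, then $R_{k+1}\subseteq B(a,3r/4)$. By (4), $W(R_{k+1})\le M+1$. Reading (6) backward gives

$$(\rho_{k-l}/r)^{\beta+1}\le W(R_{k+1-l})\le\frac{M+1}{(1+\gamma)^l}\qquad(0\le l\le k).$$

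Also $\rho_{k-l}\le r/K$. The second inequality of (3) completes the induction.

Each region thus lies in $B(a,r/2)$ and costs less than $\delta/2$. When the loop ends,

$$\delta/4\le h(Y)<3\delta/4,\qquad Y\subseteq B(c,3r/2).$$

*Step 3: Short pairs leaving $Y$.* Consider a short pair $(i,j)$ with $i\in Y$ and $j\in S\setminus(Y\cup V)$. Then $j\in N\setminus Y$, so $j$ belonged to $T$ throughout. Classify the pair as heavy or light at the time when the region of $i$ was grown.

The regions are disjoint and $W$ is superadditive. By the stopping rule, the heavy pairs have total benefit at most $\gamma W(Y)\le\gamma(M+1)\le\delta^2/16$.

For the light pairs, fix $i$ and an integer $k\ge\log_2K$. Consider the light partners $j$ of $i$ with $2^{-k-1}r<d_{ij}\le2^{-k}r$. Applying the definition of lightness to the farthest one shows that their total $\mu$-measure is at most $2^{-k(\beta+1)}$. Doubling gives $\phi_m(d_{ij})\le2^{(k+3)\beta}\phi_m(4r)$ for each of them. Summing over $i$, $k$, and $m$, the light pairs have total benefit at most

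$$\kappa\sum_m p^m(Y)Q_m\phi_m(4r)\,8^\beta\sum_{k\ge\log_2K}2^{-k}\ \le\ \frac{4\kappa M8^\beta}{K}\ \le\ \frac{\delta^2}{16},$$

by (5) and (3).

*Step 4: Long strong pairs.* For each $m$, sort $Y$ by decreasing $\sigma^m$, and let $A_m$ be the shortest prefix of cost at least $\gamma$. Then $h(A_m)\le2\gamma$. Put $C=Y\setminus\bigcup_mA_m$.

Let $J_m$ consist of those $j\in S\setminus Y$ for which some $i\in C$ satisfies

$$d_{ij}>r/K,\qquad t_{ij}^m>\frac{L\,h_ih_j}{\kappa M}.$$

Every long strong pair from $C$ to $S\setminus Y$ ends in some $J_m$.

Take $j\in J_m$, its partner $i$, and any $i'\in A_m$. We have $\sigma_{i'}^m\ge\sigma_i^m$ and $d_{i'j}\le3r+d_{ij}\le4Kd_{ij}$. Hence

$$t_{i'j}\ge(4K)^{-\beta}\,\frac{h_{i'}}{h_i}\,t_{ij}^m>\frac{2h_{i'}h_j}{\gamma^2}.$$

If $h(J_m)\ge\gamma$, choose a subset of $J_m$ with cost in $[\gamma,2\gamma]$. Together with $A_m$, it costs at most $4\gamma\le1$ and has benefit greater than 2. This contradicts (2), so $h(J_m)<\gamma$.

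Finally put $D=Y\cup V\cup\bigcup_mJ_m$. Then

$$h(D)\le\tfrac{3\delta}4+2M\gamma\le\delta,\qquad h(C)\ge\tfrac\delta4-2M\gamma\ge\tfrac\delta8,\qquad h(D\setminus C)\le4M\gamma=\tfrac{\delta^2}8.$$

All strong pairs from $C$ to $S\setminus D$ are short. Step 3 therefore gives $b(C,S\setminus D)\le\delta^2/8\le\delta h(C)$. □

In Euclidean space, geometry can replace the doubling property. Under Assumption 3 write $\sigma_i=p_i/h_i$. We use two observations.

First, partition the unit sphere into a constant number $\chi$ of sets of diameter at most $1/2$. This divides the nonzero vectors into $\chi$ cones. If $y,y'$ lie in one cone and $\|y'\|\le\|y\|$, the triangle inequality gives

$$\|y-y'\|\le\|y\|-\|y'\|/2. \tag{7}$$

Second, let $\Lambda\ge16$ and $\eta\le\Lambda^{-1/2}$. In an $\eta$-normalized instance,

$$\text{if } t_{ij}\ge\Lambda h_ih_j \text{ for all distinct } i,j\in X,\ \text{ then } h(X)<3/\sqrt\Lambda. \tag{8}$$

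Otherwise some subset of $X$ has cost $a\in[3/\sqrt\Lambda,4/\sqrt\Lambda]$. Its benefit is at least $\Lambda a(a-\eta)/2\ge3$, contrary to (2).

**Lemma 3.** *The conclusion of Lemma 2 also holds under Assumption 3, with $L$ and $\eta$ depending only on $\delta$ and $\nu$.*

*Proof.* Put $\zeta=\delta/(2\cdot9^\nu)$ and $K=\lceil2/(\delta\zeta)\rceil$. A ball of radius $2r$ can be divided into a constant number $\chi'$ of cells of diameter at most $r/(2K)$. Choose $L\ge16$ with $3\chi'(1+\chi)/\sqrt L\le\delta\zeta/2$, and choose $\eta\le L^{-1/2}$. In particular, $\eta<\zeta$.

We may assume $h(S)>\delta$. Choose a ball $B(c,r)$ in $S$ of smallest radius with cost at least $\zeta$. By a volume comparison, a maximal subset of $B(c,2r)$ with mutual distances above $r/2$ has at most $9^\nu$ points. The balls of radius $r/2$ around these points cover $B(c,2r)$. Thus $h(B(c,2r))\le\delta/2$, and so $t(B(c,2r))\le1$.

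Again call a pair short if $d_{ij}\le r/K$. Consider the balls $B(c,r+lr/K)$ for $l=0,\dots,K-1$. A short pair leaves at most one of them, and if it does, it lies in $B(c,2r)$. So for one of these balls, $Y$, the short pairs leaving it have total benefit at most $1/K\le\delta\zeta/2$.

Let $\phi^*$ be the largest value of $\phi(d_{ij})$ over long pairs, or 0 if there are none. Call $i$ *big* if $\sigma_i^2\phi^*>L$. Divide $Y$ into $\chi'$ cells. Any two big locations in one cell form a strong pair. By (8), the big locations of $Y$ cost at most $3\chi'/\sqrt L$ in total. Let $C$ be the rest of $Y$.

Let $J$ consist of those $j\in S\setminus Y$ that form a long strong pair with some $i(j)\in C$. Every such $j$ is big, because $\sigma_j\sigma_{i(j)}\phi^*>L$ and $i(j)$ is not big. Classify $J$ by the cell of $i(j)$ and the cone of the vector $j-i(j)$.

Take $j,j'$ in one class, with partners $i,i'$ and $d_{i'j'}\le d_{ij}$. By (7),

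$$d_{jj'}\le d_{ij}-d_{i'j'}/2+d_{ii'}\le d_{ij}.$$

Also $\sigma_{j'}>\sigma_i$, since $j'$ is big and $i$ is not. Hence $\sigma_j\sigma_{j'}\phi(d_{jj'})\ge\sigma_j\sigma_i\phi(d_{ij})>L$. Applying (8) to each class gives $h(J)\le3\chi\chi'/\sqrt L$.

Put $D=Y\cup J$. Then $h(C)\ge\zeta/2$ and $h(D)\le\delta$. Both $h(D\setminus C)$ and $b(C,S\setminus D)$ are at most $\delta\zeta/2$. □

The sampling step uses two standard facts about a family of sets of bounded VC-dimension on a finite ground set.

- It has $k^{O(1)}$ distinct intersections with any set of $k\ge2$ points. Any $k\ge2$ of its members divide the ground set into $k^{O(1)}$ classes (Sauer, 1972; Assouad, 1983).
- For every probability distribution and every $\xi>0$, there is a sequence of points in which each member's frequency is within $\xi$ of its probability. The length depends only on $\xi$ and the dimension (Vapnik and Chervonenkis, 1971).

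**Lemma 4.** *Fix $L$ and $\varepsilon$. For any normalized instance, a list containing an accurate vector can be computed in time $n^{O(\log n)}$ times a polynomial in the input length. Polynomial time suffices under Assumption 2. It also suffices under Assumption 3 if $\eta$ is a sufficiently small constant.*

*Proof.* We will compute a matrix $\tilde w$ with

$$0\le\tilde w\le w,\qquad\sum_{i,j\in O}h_ih_j(w_{ij}-\tilde w_{ij})\le\varepsilon. \tag{9}$$

Give each $j\in O$ probability $h_j$. Give the remaining probability to a dummy location whose column in $\tilde w$ is zero. Suppose a sequence $j_1,\dots,j_\ell$ satisfies

$$\left|\frac1\ell\sum_{a=1}^{\ell}\tilde w_{ij_a}-\sum_{j\in O}\tilde w_{ij}h_j\right|\le\frac\varepsilon2\quad\text{for all } i\in I. \tag{10}$$

Then $u_i=\frac1\ell\sum_a\tilde w_{ij_a}-\varepsilon/2$ is accurate, by (9) and $h(O)\le1$. We list this vector for all $(n+1)^\ell$ sequences, so it remains to bound $\ell$.

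In general, take $\tilde w=w$. By Hoeffding's inequality and a union bound, a random sequence violates (10) with probability at most $2n\exp(-\ell\varepsilon^2/(2L^2))$. Thus $\ell=O(\log n)$ suffices.

Under Assumption 2 or 3, we construct $\tilde w$ with two further properties. Its entries take $O(1)$ values. Its rows have $k^{O(1)}$ distinct restrictions to any set $J$ of $k\ge2$ columns. The sets $\{j:\tilde w_{ij}=y\}$ then have bounded VC-dimension, and a constant $\ell$ gives (10). In counting restrictions we may ignore the $k$ rows $i\in J$. Diagonal entries of $\tilde w$ are always zero.

*Assumption 2.* Put $\xi=\varepsilon/(L+M)$. Let $\tilde\phi_m$ be $\phi_m$ rounded down to an integer power of $1+\xi$. Let $\tilde w_{ij}^m$ be $\min\{L,\sigma_i^m\tau_j^m\tilde\phi_m(d_{ij})\}$ rounded down to a multiple of $\xi$. Put $\tilde w_{ij}=\min\{L,\sum_m\tilde w_{ij}^m\}$. Each entry loses at most $(L+M)\xi$, so (9) holds.

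It suffices to count restrictions for each $m$ separately. Given $i\notin J$, let $j_0$ be a nearest point of $J$. Put $J_1=\{j\in J:d_{j_0j}\le d_{ij_0}\}$ and $J_2=J\setminus J_1$. There are at most $k^2$ possibilities for $(j_0,J_1)$. Fix one.

For $j\in J_1$ we have $d_{ij_0}\le d_{ij}\le2d_{ij_0}$. By doubling, the ratio $\tilde\phi_m(d_{ij})/\tilde\phi_m(d_{ij_0})$ takes $O(1)$ values. It is nonincreasing in $d_{ij}$. The vector of these ratios is thus determined by the intersections of $J_1$ with $O(1)$ balls around $i$. This leaves $k^{O(1)}$ possibilities.

For $j\in J_2$ we have $d_{j_0j}/2\le d_{ij}\le2d_{j_0j}$. So $\tilde\phi_m(d_{ij})$ lies in a set of $O(1)$ values that does not depend on $i$. Its value is determined by the membership of $i$ in $O(1)$ fixed balls around $j$. These $O(k)$ balls divide $I$ into $k^{O(1)}$ classes.

On each of $J_1$ and $J_2$, the vector $(\sigma_i^m\tau_j^m\tilde\phi_m(d_{ij}))_j$ is therefore a nonnegative multiple of one of $k^{O(1)}$ vectors. As the multiplier increases, each truncated and rounded coordinate changes $O(1)$ times. Each of these vectors thus yields $O(k)$ restrictions, as required.

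*Assumption 3.* Put $\xi=\varepsilon/(4L+2)$, $\Lambda=(3\chi/\xi)^2$, and $\Gamma=2\Lambda/\xi$. Require $\eta\le\Lambda^{-1/2}$. Locations of zero mass have zero rows and columns, so we ignore them.

Let $\tilde\sigma_i$ be $\sigma_i$ rounded down to an integer power of $1+\xi$. If $\tilde\sigma_i/\tilde\sigma_j\notin[1/\Gamma,\Gamma]$, set $\tilde w_{ij}=0$. Otherwise let $\tilde w_{ij}$ be $\min\{L,\tilde\sigma_i\tilde\sigma_j\phi(d_{ij})\}$ rounded down to a multiple of $\xi$.

Rounding contributes at most $(2L+1)\xi$ to the sum in (9). Deleted entries with $w_{ij}<\xi$ contribute at most $\xi$. Every other deleted entry has $j\in J_i'$ or $i\in J_j'$, where

$$J_i'=\{j:\ w_{ij}\ge\xi,\ \ \sigma_j\ge\Lambda\sigma_i/\xi\}.$$

Suppose $j,j'\in J_i'$ lie in the same cone as seen from $i$, with $d_{ij'}\le d_{ij}$. By (7), $d_{jj'}\le d_{ij}$. Hence $\sigma_j\sigma_{j'}\phi(d_{jj'})\ge(\Lambda/\xi)w_{ij}\ge\Lambda$. By (8), $h(J_i')\le3\chi/\sqrt\Lambda=\xi$. These entries contribute at most $2L\xi$, which proves (9).

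A row can be nonzero on $J$ for only $O(k)$ values of $\tilde\sigma_i$. Given $\tilde\sigma_i$, it is supported on $O(1)$ classes of equal $\tilde\sigma_j$. On each class it is a nonincreasing function of $d_{ij}$ with $O(1)$ values. It is therefore determined by the intersections of $J$ with $O(1)$ Euclidean balls, leaving $k^{O(1)}$ possibilities. □

We now round the relaxation. Locations in one district are opened together, which preserves the benefit of strong pairs. Districts are chosen independently, which keeps the total cost close to its mean.

**Lemma 5.** *Consider a normalized instance in which a $\delta$-district of every nonempty set can be found in polynomial time, where $\delta=\varepsilon^4$. From a feasible solution $x$ of $(P_u)$ with value $\Pi$, one can find in deterministic polynomial time a set $X$ with*

$$h(X)\le1,\qquad f(X)\ge(1-2\varepsilon)^2\,\Pi-14\varepsilon.$$

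*Proof.* We may assume that the claimed bound is positive, since otherwise $\emptyset$ works. Let $a_1<\dots<a_\ell$ be the distinct positive values of $x$, and put $a_0=0$. Define

$$\lambda=1-2\varepsilon,\qquad S_k=\{i:x_i\ge a_k\},\qquad\pi_k=\frac{\lambda(a_k-a_{k-1})}{1-\lambda a_{k-1}}.$$

Then

$$1-\prod_{k\le l}(1-\pi_k)=\lambda a_l,\qquad\sum_k\pi_kh(S_k)\le\frac1{2\varepsilon}\sum_ih_ix_i\le\frac1{2\varepsilon}. \tag{11}$$

For each level $k$, find a district of $S_k$, delete its core, and repeat on the remaining set until it is empty. The cores partition $S_k$.

Say that level $k$ *misses* a pair of $S_k$ if none of its sets $D$ contains both locations. A missed pair is counted in $b(C,S\setminus D)$ for the first core that contains one of its locations. Thus the missed pairs have total $b$-value at most $\delta h(S_k)$.

Build each district of level $k$ with probability $\pi_k$, all choices being independent. Let $X$ be the set of open locations.

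*Cost.* By (11), location $i$ lies in the core of a built district with probability exactly $\lambda x_i$. The remaining parts of the districts add expected cost at most $\delta/(2\varepsilon)$. Hence

$$\bar h:=\mathbb E\,h(X)\le\lambda+\delta/(2\varepsilon)\le1-\varepsilon.$$

Changing the decision for one district changes $h(X)$ by at most $h(D)\le\delta$. The Efron–Stein inequality bounds the variance by the sum of the expected conditional variances due to the single decisions. It gives

$$\operatorname{Var}h(X)\le\sum_k\pi_k\sum_{D\text{ of level }k}h(D)^2\le\frac{\delta(1+\delta)}{2\varepsilon}\le\varepsilon^3.$$

*Benefit.* By the Harris inequality, increasing events of independent variables are nonnegatively correlated. So $\Pr[i,j\in X]\ge\lambda^2x_ix_j$. By (11) and a union bound, we also have

$$\Pr[i,j\in X]\ge\lambda\min\{x_i,x_j\}-\sum_{k\text{ missing }\{i,j\}}\pi_k.$$

Apply the first bound to the terms $w_{ij}h_ih_j$ and the second to the terms $b_{ij}$. The constraints of $(P_u)$ give $\sum_{i<j}w_{ij}h_ih_jx_ix_j\ge\frac12\sum_ih_iu_ix_i$. Therefore

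$$\mathbb E f(X)\ge\lambda^2\Pi-\delta/(2\varepsilon)\ge\lambda^2\Pi-\varepsilon.$$

*Selection.* Define $\Phi(X)=f(X)-13\varepsilon^{-2}(h(X)-\bar h)^2$. Then $\mathbb E\,\Phi(X)\ge\lambda^2\Pi-14\varepsilon>0$.

The function $\Phi$ is quadratic in the indicators of the locations. The probability that one or two given locations stay closed is a product over districts. So conditional expectations of $\Phi$ can be computed exactly. Fixing the decisions one at a time without decreasing the expectation, we obtain a set $X$ with $f(X)\ge\Phi(X)\ge\lambda^2\Pi-14\varepsilon$.

Suppose that $h(X)>1$. Since $\eta\le1/4$, we can divide $X$ into at most $5h(X)$ parts of cost at most $1/2$. By (2), any two parts together have benefit at most 1. Hence $f(X)\le13h(X)^2$. But $h(X)-\bar h\ge\varepsilon h(X)$, so $\Phi(X)\le0$, a contradiction. □

We can now prove the main result.

**Proposition 3.** *Fix $\varepsilon>0$. The following menus of polynomial size can be computed deterministically.*

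*(a) Under Assumption 2 or Assumption 3, a $(1-\varepsilon)$-menu in polynomial time.*

*(b) Under Assumption 1, a $(1-\varepsilon)$-menu in time $n^{O(\log n)}$ times a polynomial in the input length.*

*(c) Under Assumption 1, an $\alpha$-menu in polynomial time, where $\alpha>0$ depends only on $M,\beta,\kappa$.*

*Proof.* For (a) and (b), take $L$ and $\eta$ from Lemma 2 or 3. Decrease $\eta$ as Lemma 4 requires, and consider an $\eta$-normalized instance.

For an accurate $u$, the indicator vector of $O$ is feasible for $(P_u)$. Its value is

$$s(O)+b(O)+\tfrac12\sum_{i\in O}h_iu_i\ge f(O)-\varepsilon.$$

Lemma 5 and (2) give an affordable set with benefit at least $f(O)-19\varepsilon\ge(1-38\varepsilon)f(O)$. Lemma 1 then gives a $(1-41\varepsilon)$-menu. Rescaling $\varepsilon$ proves both claims.

For (c), fix $\varepsilon=1/200$ and take $L$ and $\eta$ from Lemma 2. Put $\gamma=1/(12LM)$ and decrease $\eta$ to at most $\gamma/2$. By Lemma 1, it suffices to find an affordable set of constant benefit in a normalized instance. We run two procedures and keep the better result.

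The first rounds an optimal solution of $(P_0)$. If $s(O)+b(O)\ge1/4$, Lemma 5 gives benefit at least $1/8$.

Otherwise $\sum_{i,j\in O}w_{ij}h_ih_j\ge1/2$. Give the ordered pair $(i,j)$ weight $h_ih_j$. The pairs of $O$ with $w_{ij}\ge1/4$ then have weight at least $1/(4L)$. Put $a=1/(4\kappa M)$. For some $m$, the set

$$E=\{(i,j)\in I\times I:\ i\ne j,\ \ \sigma_i^m\tau_j^m\phi_m(d_{ij})\ge a\}$$

has weight at least $3\gamma$ within $O\times O$. For $(i,j)\in E$ define

$$A_{ij}=\{i':(i',j)\in E,\ \sigma_{i'}^m\ge\sigma_i^m\},\qquad A'_{ij}=\{j':(i,j')\in E,\ \tau_{j'}^m\ge\tau_j^m\}.$$

Fix $j$. The locations $i$ with $h(A_{ij})<\gamma$ all belong to $A_{i^*j}$, where $i^*$ has the smallest $\sigma^m$ among them. So together they cost less than $\gamma$. The same holds for $A'_{ij}$ with $i$ fixed. The pairs of $E\cap(O\times O)$ for which either set costs less than $\gamma$ therefore have weight less than $2\gamma$. Hence some $(i,j)\in E$ has both costs at least $\gamma$. The second procedure finds such $m,i,j$ by enumeration.

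Take distinct $i'\in A_{ij}$ and $j'\in A'_{ij}$. The pairs $(i',j)$, $(i,j)$, and $(i,j')$ are in $E$. The distance $d_{i'j'}$ is at most three times the longest of their distances, and $\sigma_{i'}^m\tau_{j'}^m$ is at least the corresponding product for each of them. Thus $t_{i'j'}\ge4^{-\beta}a\,h_{i'}h_{j'}$.

Choose subsets of $A_{ij}$ and $A'_{ij}$, each with cost in $[\gamma,2\gamma]$. Their union is affordable and has benefit at least

$$\tfrac12\,4^{-\beta}a\,\gamma(\gamma-\eta)\ge4^{-\beta-1}a\gamma^2.\qquad\square$$

Let $S^*$ be optimal for (1). In cases (a) and (b), the most profitable plan $S$ on the menu satisfies

$$z(S)\ge z(S^*)-\varepsilon\,g(f(S^*))$$

for every admissible demand function. If the optimal profit is at least a fraction $\theta$ of the revenue of $S^*$, then $z(S)\ge(1-\varepsilon/\theta)z(S^*)$. Part (a) is therefore a polynomial-time approximation scheme for profit itself whenever the profit margin is bounded below. For the quadratic knapsack problem it is one without any margin condition.

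Propositions 2 and 3 together classify the decay functions. Assume Almost-ETH, and let $t_{ij}=p_ip_j\phi(d_{ij})$ with $\phi$ as in Proposition 2. Then $\alpha$-solutions for some constant $\alpha>0$ can be found in polynomial time on all metrics if and only if $\phi$ is doubling. For nonconstant doubling $\phi$, the exponent $O(\log n)$ in part (b) cannot be replaced by $O((\log n)^c)$ with $c<1$.

## 5 Concluding remarks

The question of Kung and Liao (2018) has a positive answer for network benefits that follow a gravity law under Assumptions 1–3. Unequal network benefits and a general concave demand function can be handled together, with an arbitrarily small loss of revenue and no increase in cost. Since the menu does not depend on $g$, a provider may compute it before estimating the demand function.

These are complexity results. The constants obtained from the proofs, including the degrees of the polynomials, are far too large for direct implementation, and we have run no numerical experiments. A scheme whose polynomial degree does not depend on $\varepsilon$ would be a natural next step. Our assumptions also leave open non-doubling decay, such as exponential decay, on planar road networks or in the plane with separate origin and destination masses. The rounding of Lemma 5 applies to either case once districts can be constructed for it.
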